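\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\def\veps{\varepsilon}
\def\norm#1{\|#1\|}

\title{A Short Proof of the Residual Gap Bound for the Adaptive $s$-step Conjugate Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $s$-step conjugate gradient (CG) method saves synchronizations by carrying out blocks of iterations in the coordinates of a precomputed Krylov basis, at the price of larger rounding errors. Carson's adaptive $s$-step CG method selects its block sizes from a first-order bound on the change, over one block, in the gap between the true and updated residuals. For a computed basis of full column rank, the bound is a multiple of the basis condition number times the largest residual norm in the block, plus a term for storing the solution.

We give a short proof of this bound under the same rank assumption and the same model of local rounding errors. The errors are measured against a single number, the scaled size of the largest coordinate vector, and the recurrences bound this number in terms of itself. Our constant is at most half of that in the original preprint. Under an explicit smallness condition, the argument also gives a bound that neglects no higher-order terms. For the monomial basis, changing one step removes the condition number of the system matrix from the first-order bound, provided that the storage term is expressed through the computed iterate.
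\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Ax=b$ be a sparse linear system with $A\in\mathbb{R}^{n\times n}$ symmetric positive definite. When it is solved in parallel by the conjugate gradient (CG) method~\cite{hs}, the inner products force all processors to synchronize in every iteration. The $s$-step variants of CG (see, e.g.,~\cite{cg89,cd14}) synchronize once per block of $s$ iterations. They first build a basis matrix $Y$ for the block and then work with short vectors of coordinates in that basis.

In finite precision, the recursively updated residual drifts away from the true one, and an ill-conditioned $Y$ can make the drift much worse. Let $x_0,\ldots,x_s$ and $r_0,\ldots,r_s$ be the computed iterates and updated residuals of one block, numbered from its start. The \emph{residual gap} is $\delta_\ell=b-Ax_\ell-r_\ell$. The main theoretical result of Carson~\cite[(4.10)]{c17} states that, under a normwise model of the local rounding errors and for $Y$ of full column rank,
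\begin{equation}\label{eq:target}
\norm{\delta_j-\delta_0}\le 6jN\,\veps\,\kappa(A)\kappa(Y)\max_{0\le\ell\le j}\norm{r_\ell}+\veps\norm{A}\norm{x}+O(\veps^2)
\end{equation}
for $1\le j\le s$. Here $\veps$ is the unit round-off, $\norm{\cdot}$ is the 2-norm, $\kappa(Y)=\norm{Y}\norm{Y^+}$, and
\[
N=7+2N_A+14\tau,\qquad \tau=\norm{B}/\norm{A},
\]
where $N_A$ is the largest number of nonzeros in a row of $A$ and $B$ holds the coefficients of the recurrence that generates $Y$. The adaptive $s$-step CG method rests on~\eqref{eq:target}, which permits longer blocks as the residuals shrink.

The derivation in~\cite{c17} begins with a five-term expansion of the gap and rewrites the resulting bound several times. The coordinates of the steps are replaced by those of the iterates. These are in turn related to the residuals by way of the recovered iterates, the exact solution, and the gap itself. Finally, several weighted sums of residual norms are merged. Higher-order terms are discarded at a number of points along the way.

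We replace this chain by one linear inequality for one scalar $\mu$, the scaled size of the largest coordinate vector. Apart from the storage of the iterate, every rounding error changes the gap by at most a known multiple of $\veps\mu$. Up to those same errors, every relevant coordinate vector is mapped by $Y$ or $AY$ to a residual or to a difference of two residuals. Hence $\mu$ is bounded by a multiple of the largest residual norm plus a multiple of $\veps\mu$, and~\eqref{eq:target} follows, with $3$ in place of $6$. Nothing is truncated before the last step, so the remainder is explicit.

Section~\ref{sec:background} recalls the $s$-step recurrences, and section~\ref{sec:related} describes the earlier work on which we draw. The rounding error model is stated in section~\ref{sec:model}, the proof is in section~\ref{sec:proof}, and consequences for the choice of block size are in section~\ref{sec:consequences}. Section~\ref{sec:conclusion} concludes.

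\section{Background: one block of $s$-step CG}\label{sec:background}

We use the formulation in~\cite{c17}. Only one block is considered at a time, so its length $s$ may differ from that of the other blocks. The block starts from an iterate $x_0$, a residual $r_0$, and a search direction $p_0$. The recurrence
\begin{equation}\label{eq:basis}
y_{i+1}=(Ay_i-\theta_iy_i-\sigma_{i-1}y_{i-1})/\gamma_i,\qquad y_{-1}=0,
\end{equation}
generates $s+1$ vectors beginning with $y_0=p_0$, and then $s$ vectors beginning with $y_0=r_0$. These form the $2s+1$ columns of $Y$. The choice $\theta_i=\sigma_i=0$, $\gamma_i=1$ gives the \emph{monomial basis}.

Call $z\in\mathbb{R}^{2s+1}$ \emph{admissible} if its entries $s+1$ and $2s+1$, which belong to the last vector of each sequence, are zero. In exact arithmetic,~\eqref{eq:basis} says that $AYz=YBz$ for admissible $z$. Here $B$ is the tridiagonal matrix of the coefficients $\sigma_{i-1},\theta_i,\gamma_i$, with columns $s+1$ and $2s+1$ set to zero.

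Starting from $x'_0=0$, $r'_0=e_{s+2}$, and $p'_0=e_1$, the inner loop computes
\begin{align*}
q'_\ell&=\alpha_\ell p'_{\ell-1}, & x'_\ell&=x'_{\ell-1}+q'_\ell,\\
r'_\ell&=r'_{\ell-1}-Bq'_\ell, & p'_\ell&=r'_\ell+\beta_\ell p'_{\ell-1}
\end{align*}
for $\ell=1,\ldots,s$. The scalars $\alpha_\ell$ and $\beta_\ell$ are obtained from the Gram matrix $Y^TY$; their values will play no role. If the block ends after step $\ell$, it returns $x_\ell=x_0+Yx'_\ell$, $r_\ell=Yr'_\ell$, and $p_\ell=Yp'_\ell$.

By induction, $q'_\ell$ and $x'_\ell$ involve only the first $\ell$ vectors of the first sequence and the first $\ell-1$ of the second, so both are admissible. This depends only on zero patterns and remains true in floating point arithmetic. So does the identity $Yr'_0=r_0$, since $r_0$ is a column of $Y$.

\section{Related work}\label{sec:related}

The individual devices in our proof are known, and we record their sources here.

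\subsection{Attainable accuracy of classical methods}
Writing the residual gap as a telescoping sum of local errors is the standard approach; see Sleijpen, van der Vorst, and Fokkema~\cite{svf94}, Sleijpen and van der Vorst~\cite{sv96}, and Greenbaum~\cite{g97}. In~\cite{svf94,sv96}, the gap is bounded by a multiple of $\veps\kappa(A)$ times the largest residual norm. We take from that work the observation that $A$ maps a step to the difference of two consecutive residuals.

\subsection{Attainable accuracy of $s$-step methods}
Carson and Demmel~\cite{cd14} analyzed the residual gap of $s$-step methods. The closest work to ours is~\cite{c17}, to which the bound~\eqref{eq:target}, the form of the error model, and the adaptive method are due. The journal version~\cite{c18} has a different constant, which is restated and used in~\cite{c20}; we recover that version as well. We know of no derivation of the bound other than that of~\cite{c17,c18}. The inequality $\norm{z}\le\norm{Y^+}\norm{Yz}$, through which the basis condition number enters, is also used in~\cite{c17} and in analyses of the $s$-step Lanczos method; see~\cite[Lemma~4.1]{cg21}.

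\subsection{Simplified rounding error analyses}
Our bracket notation is an additive analogue of Stewart's error counters (see~\cite[Chapter~3]{higham}), and absorbing a small multiple of an unknown into the left side of an inequality is a familiar step. Chen~\cite{chen26} has recently simplified the analysis of the classical Lanczos algorithm, in part by suppressing polynomial factors in the iteration count. Our aim is similar, but we keep all constants.

\section{The residual gap in variable $s$-step CG}\label{sec:main}

From now on, $Y$ and all vectors of the block denote computed quantities, while $x=A^{-1}b$ is exact. Thus our $x_\ell$, $r_\ell$, and $\delta_\ell$ are $\widehat{x}_{m+\ell+1}$, $\widehat{r}_{m+\ell+1}$, and $\delta_{m+\ell+1}$ in~\cite{c17}. We fix $j\in\{1,\ldots,s\}$.

\subsection{Local rounding errors}\label{sec:model}

The error model has three nonnegative constants $c_E$, $c_B$, and $c_Y$. It states that, for admissible $z$ and $1\le\ell\le j$,
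\begin{align}
AYz&=YBz-Ez, & \norm{E}&\le c_E\veps\norm{A}\norm{Y},\label{eq:E}\\
x'_\ell&=x'_{\ell-1}+q'_\ell+\xi_\ell, & \norm{\xi_\ell}&\le\veps\norm{x'_\ell},\label{eq:xi}\\
r'_\ell&=r'_{\ell-1}-Bq'_\ell+\eta_\ell, & \norm{\eta_\ell}&\le\veps\big(\norm{r'_\ell}+c_B\norm{A}\norm{q'_\ell}\big),\label{eq:eta}\\
x_\ell&=x_0+Yx'_\ell+\phi_\ell, & \norm{\phi_\ell}&\le\veps\big(\norm{x_\ell}+c_Y\norm{Y}\norm{x'_\ell}\big),\label{eq:phi}\\
r_\ell&=Yr'_\ell+\psi_\ell, & \norm{\psi_\ell}&\le c_Y\veps\norm{Y}\norm{r'_\ell}.\label{eq:psi}
\end{align}
The model adopted in~\cite[(4.1)--(4.5)]{c17}, which is the hypothesis of~\eqref{eq:target}, gives these relations with
\begin{equation}\label{eq:const1}
c_E=3+N_A+4\tau,\qquad c_B=3\tau,\qquad c_Y=3j.
\end{equation}

The values~\eqref{eq:const1} do not distinguish the norm of a matrix from that of its entrywise absolute value. Although it is not needed for~\eqref{eq:target}, we check that standard floating point arithmetic, without overflow or underflow, satisfies the model with
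\begin{equation}\label{eq:const2}
c_E=t\big((3+N_A)\nu+4\bar\tau\big),\qquad c_B=3\bar\tau,\qquad c_Y=t^3,
\end{equation}
where $t=\sqrt{2s+1}$, $\nu=\norm{\,|A|\,}/\norm{A}$, and $\bar\tau=\norm{\,|B|\,}/\norm{A}$. With unit round-off $u$, one operation has error at most $u$ relative to either its exact or its computed result, and $i$ successive roundings cause a relative error of at most $iu/(1-iu)$ if $iu<1$~\cite[\S\S2.2, 3.1]{higham}. Let $d=\max\{N_A+3,2s+1\}$, assume $du<1$, and take $\veps=u/(1-du)=u+O(u^2)$. Then $i\le d$ roundings cost at most $i\veps$.

In~\eqref{eq:basis}, each term of $Ay_i$ is rounded at most $N_A+3$ times and the other two terms at most four times. A row of $B$ has at most three nonzeros, and a row of $Y$ has $t^2$ entries. Hence, entrywise,
\begin{gather*}
|E|\le\veps\big((N_A+3)|A||Y|+4|Y||B|\big),\\
|\xi_\ell|\le\veps|x'_\ell|,\qquad |\eta_\ell|\le\veps\big(|r'_\ell|+3|B||q'_\ell|\big),\\
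|\phi_\ell|\le\veps\big(|x_\ell|+t^2|Y||x'_\ell|\big),\qquad |\psi_\ell|\le\veps t^2|Y||r'_\ell|.
\end{gather*}
Taking norms and using $\norm{\,|Y|\,}\le\norm{Y}_F\le t\norm{Y}$ gives~\eqref{eq:const2}.

\subsection{A bound on the growth of the gap}\label{sec:proof}

Assume~\eqref{eq:E}--\eqref{eq:psi}, and set
\begin{gather*}
R=\max_{0\le\ell\le j}\norm{r_\ell},\qquad C=j(2+c_B+c_E)+2c_Y,\\
\mu=\norm{Y}\max_{1\le\ell\le j}\max\big\{\norm{r'_\ell},\ \norm{A}\norm{q'_\ell},\ \norm{A}\norm{x'_\ell}\big\}.
\end{gather*}
We write $[c]$ for any vector of norm at most $c\veps\mu$.

Multiply~\eqref{eq:xi} by $AY$, multiply~\eqref{eq:eta} by $Y$, and use~\eqref{eq:E} with $z=q'_\ell$. For $1\le\ell\le j$, this gives
\begin{align}
AYx'_\ell&=AYx'_{\ell-1}+AYq'_\ell+[1],\label{eq:u}\\
Yr'_\ell&=Yr'_{\ell-1}-AYq'_\ell+[1+c_B+c_E].\label{eq:v}
\end{align}
Since $x'_0=0$ and $Yr'_0=r_0$, we obtain
\begin{align}
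Yr'_\ell&=r_\ell+[c_Y],\label{eq:r}\\
AYq'_\ell&=r_{\ell-1}-r_\ell+[C],\label{eq:q}\\
AYx'_\ell&=r_0-r_\ell+[C-c_Y].\label{eq:x}
\end{align}
Indeed,~\eqref{eq:r} is~\eqref{eq:psi}, and substituting it into~\eqref{eq:v} gives~\eqref{eq:q}. For~\eqref{eq:x}, add~\eqref{eq:u} to~\eqref{eq:v}, sum over the first $\ell$ steps, and apply~\eqref{eq:r}.

By~\eqref{eq:phi}, $\delta_j-\delta_0=(r_0-r_j-AYx'_j)-A\phi_j$, so~\eqref{eq:x} yields
\begin{equation}\label{eq:gap}
\norm{\delta_j-\delta_0}\le C\veps\mu+\veps\norm{A}\norm{x_j}.
\end{equation}
Now let $Y$ have full column rank and put $K=\kappa(A)\kappa(Y)$. Every vector $z$ satisfies $\norm{Y}\norm{z}\le K\norm{Yz}$ and $\norm{A}\norm{Y}\norm{z}\le K\norm{AYz}$. The right sides of~\eqref{eq:r}--\eqref{eq:x} all have norm at most $2R+C\veps\mu$, and therefore
\begin{equation}\label{eq:mu}
\mu\le K(2R+C\veps\mu).
\end{equation}
Inequalities~\eqref{eq:gap} and~\eqref{eq:mu} give the result.

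\begin{theorem}\label{thm:main}
Suppose that~\eqref{eq:E}--\eqref{eq:psi} hold and that $Y$ has full column rank. Then
\begin{equation}\label{eq:first}
\norm{\delta_j-\delta_0}\le(2C+1)\,\veps\,\kappa(A)\kappa(Y)R+\veps\norm{A}\norm{x}+O(\veps^2).
\end{equation}
If moreover $\omega=C\veps\kappa(A)\kappa(Y)<1$, then, with no terms neglected,
\begin{equation}\label{eq:exact}
\norm{\delta_j-\delta_0}\le\frac{2\omega}{1-\omega}\,R+\veps\norm{A}\norm{x_j}.
\end{equation}
\end{theorem}

\begin{proof}
If $\omega<1$, then~\eqref{eq:mu} gives $\mu\le2KR/(1-\omega)$, and~\eqref{eq:exact} follows from~\eqref{eq:gap}.

For any $\omega$, the identity $x_j=x-A^{-1}(r_j+\delta_j)$ gives $\norm{A}\norm{x_j}\le\norm{A}\norm{x}+KR+\kappa(A)\norm{\delta_j}$. Inserting this and~\eqref{eq:mu} into~\eqref{eq:gap} proves~\eqref{eq:first} with the remainder
\[
\veps^2C^2K\mu+\veps\kappa(A)\norm{\delta_j}.
\]
This is of second order because $\delta_j=O(\veps)$: the gap starts as the rounding error in the initial residual of the method, and each block changes it by $O(\veps)$ according to~\eqref{eq:gap}, which needs no rank assumption.
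\end{proof}

For the constants~\eqref{eq:const1}, we have $C=j(11+N_A+7\tau)$. Since $N\ge9$,
\[
2C+1=j(N+15)+1\le3jN,
\]
which proves~\eqref{eq:target} with $3$ in place of $6$. For the constants~\eqref{eq:const2}, comparing term by term gives
\begin{align*}
2C+1&=2j(3+N_A)\nu t+j(6+8t)\bar\tau+4t^3+4j+1\\
&\le2s\big(2(3+N_A)\nu t+(6+8t)\bar\tau+2t^3+3\big).
\end{align*}
The last expression, multiplied by $\kappa(A)$, is the constant of the journal version as stated in~\cite[(2.10)--(2.11)]{c20}. That form of the bound therefore follows too.

\subsection{Consequences for the adaptive method}\label{sec:consequences}

Let $\veps^*>0$ be a tolerance. If a block satisfies the hypotheses of Theorem~\ref{thm:main} and
\[
\kappa(Y)\le\frac{\veps^*}{(2C+1)\,\kappa(A)\,\veps R},
\]
then, to first order, it changes the gap by at most $\veps^*+\veps\norm{A}\norm{x}$. Over $L$ consecutive such blocks, the change is at most $L$ times this amount. With the constants~\eqref{eq:const1}, the displayed condition is implied by the constraint~\cite[(4.11)]{c17} from which the adaptive method determines its block sizes.

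The rank assumption fails in the very first block, here as in~\cite{c17}, because $p_0=r_0$ makes the second sequence of columns repeat the first. One can drop the second sequence in that block and set $r'_0=p'_0=e_1$. The proof then applies unchanged whenever the remaining columns are independent.

The factor $\kappa(A)$ entered~\eqref{eq:mu} only when $z$ was recovered from $AYz$. For the monomial basis this can be done without inverting $A$.

\begin{corollary}\label{cor:monomial}
Suppose that~\eqref{eq:E}--\eqref{eq:psi} hold and that $Y$ is a computed monomial basis of full column rank. Then
\[
\norm{\delta_j-\delta_0}\le2C\veps\max\{1,\norm{A}\}\,\kappa(Y)R+\veps\norm{A}\norm{x_j}+O(\veps^2).
\]
\end{corollary}

\begin{proof}
Here $B$ shifts the entries of an admissible vector $z$ by one place, so $\norm{Bz}=\norm{z}$. For $z=q'_\ell$ or $z=x'_\ell$, relation~\eqref{eq:E} thus gives
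\[
\norm{Y}\norm{z}\le\kappa(Y)\norm{YBz}\le\kappa(Y)\big(\norm{AYz}+c_E\veps\mu\big).
\]
By~\eqref{eq:r}--\eqref{eq:x}, we get $\mu\le\max\{1,\norm{A}\}\,\kappa(Y)\big(2R+(C+c_E)\veps\mu\big)$ in place of~\eqref{eq:mu}. Insert this into~\eqref{eq:gap}.
\end{proof}

Replacing $x_j$ by $x$ in the corollary costs a further $\veps\kappa(A)R$ to first order, but this term is not multiplied by $\kappa(Y)$. The experiments in~\cite{c17} use the monomial basis and matrices with $1.5\le\norm{A}\le3.8$, and most of them succeed with the whole factor $6jN\kappa(A)$ replaced by $1$. Corollary~\ref{cor:monomial} partly explains this: it accounts for omitting $\kappa(A)$ from the product, though not for omitting $6jN$.

\section{Conclusions and future work}\label{sec:conclusion}

For a basis of full column rank and under the local error model of section~\ref{sec:model}, the bound behind adaptive $s$-step CG reduces to two inequalities. The first,~\eqref{eq:gap}, bounds the change in the gap by the size of the coordinates. The second,~\eqref{eq:mu}, bounds that size by the residuals and a small multiple of itself.

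The proof uses neither the symmetry of $A$ nor the values of $\alpha_\ell$ and $\beta_\ell$. For the same reason, like~\eqref{eq:target}, it says nothing about whether or how fast the updated residuals converge. We have not run numerical experiments. It would be worthwhile to test a block size rule based on Corollary~\ref{cor:monomial}, and to find how far $\kappa(A)$ can be removed for Newton and Chebyshev bases by bounding $\norm{Bz}/\norm{z}$ from below on admissible vectors.

\end{document}
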